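# Exact approximation thresholds for combinatorial filter minimization in a fixed world

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a combinatorial filter is NP-hard, but it is easy when compatible states have nested extension languages. This paper determines how much is lost when nesting fails. Fix the language $L$ of feasible observation sequences, and let $d$ be the largest number of pairwise incomparable residuals of $L$. Discarding dominated states is a $d$-approximation. Suppose that $d\ge2$, that the automaton of $L$ is strongly connected, and that some observation permutes its states, as waiting or turning in place does. We prove that achieving any constant ratio below $d$ is then NP-hard, even with two outputs. It is already hard to remove an $\varepsilon$ fraction of the states of a filter that can be shrunk by a factor of nearly $d$. The hard instances come with nearly optimal clique covers, so the loss is due to the zipper constraints. These facts follow from upper and lower bounds that hold for every prefix-closed regular $L$. The bounds coincide for grid rooms, corridors, and direction-blind beams whose region graph is bipartite.

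## I. Introduction

A combinatorial filter is a finite-state machine that turns a stream of observations into a stream of outputs. It need only be correct on the sequences that its environment can produce. This freedom may permit a much smaller machine, but finding the smallest one is NP-hard [2].

Zhang and Shell [1] traced this hardness to two sources: covering the compatibility graph by cliques, and obeying the *zipper constraints* that keep the result deterministic. They showed that both are harmless in *globally language comparable* filters, where any two compatible states have nested sets of extensions. Their work raises a quantitative question. If nesting fails, but only by a bounded amount, how close to optimal can an efficient algorithm get?

We study this question with the environment held fixed. A robot's surroundings and sensors determine a language $L$ of feasible observation sequences, which we call its *world*. Different tasks give different filters with that language. Every extension language in such a filter is a residual of $L$, so the departure from nesting is bounded by the *width* of the residuals under inclusion.

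The main contribution is a lower bound (Theorem 16). Suppose that $d\ge 2$ pairwise incomparable residuals are fixed by a common nonempty word, and that each satisfies a mild reachability condition. Then it is NP-hard to distinguish $n$-state filters that can be reduced to about $n/d$ states from those that need about $n$. In both cases a clique cover of size about $n/d$ is known in advance.

An elementary algorithm often matches this bound. In particular, assume P $\ne$ NP, and consider any strongly connected world in which some nonempty word permutes the residuals. The best polynomial-time ratio for that world is exactly its width (Theorem 18). In these worlds, no efficient method has a better worst-case guarantee than discarding dominated states.

### A. Context, related work, and roadmap

Combinatorial filters were introduced in [3]. Their minimization is a form of the classical problem for incompletely specified machines [4], [5]. The formulation through zipper constraints is from [7], and parameterized algorithms appear in [6], [8]. In [1], zipped clique covering is shown to be NP-hard on chordal graphs when the constraints are supplied as input. Restricted don't-care sets have also been studied for $\omega$-automata [12].

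Strong inapproximability results are known for filters [6], for automata consistent with a sample [9], [10], and for prefix-closed samples [11]. In those reductions the set of relevant words grows with the instance and encodes it. They do not apply to a fixed world, where a constant ratio is always attainable and the question is which constant.

Our reduction borrows three devices. The test in Section IV is a two-part version of Feige's covering gadget [15]. Its recursive composition follows Halperin and Krauthgamer's construction for group Steiner trees [16]; we prove the constant-depth form that is needed. Section V hides one coordinate of a vector from each residual, as in the secret-sharing scheme of Ito, Saito and Nishizeki [17]. The new step is to realize the tree problem through the zipper constraints of a prescribed world, with no loss in the factor $d$.

Section II gives definitions and Section III gives the algorithm. Sections IV and V prove the lower bound. Section VI identifies worlds where the bounds meet and revisits earlier special cases.

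## II. Preliminaries

### A. Basic definitions

**Definition 1 (filter).** A *filter* $F=(V,v_0,Y,\tau,C,c)$ has a finite state set $V$, an initial state $v_0$, a finite set of observations (letters) $Y$, a partial transition function $\tau:V\times Y\rightharpoonup V$, and an output function $c:V\to C$. Unreachable states are discarded.

Write $v\cdot u$ for the state reached from $v$ by the word $u$. The *extensions* $\mathcal L(v)$ are the words for which this is defined. The language of $F$ is $\mathcal L(v_0)$.

**Definition 2 (compatibility and domination).** The *behavior* of $v$ is the function $f_v(u)=c(v\cdot u)$ on $\mathcal L(v)$. Two states are *compatible* if their behaviors agree wherever both are defined. State $v'$ *dominates* $v$ if $f_{v'}$ extends $f_v$. A filter is *reduced* if its states have distinct behaviors.

A filter $B$ *simulates* $F$ if the behavior of its initial state extends $f_{v_0}$. Let $\mu(F)$ be the least number of states of such a $B$. Let $\theta(F)$ be the least number of cliques covering the compatibility graph of $F$.

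Compatibility and domination can be tested in polynomial time by searching pairs of states. Identifying states with equal behaviors gives a reduced filter with the same language, $\mu$ and $\theta$.

A state $b$ of $B$ *serves* a state $v$ of $F$ if $f_b$ extends $f_v$. The following is immediate from the definitions.

**Property 3 (serving).** If $B$ simulates $F$, then every state of $F$ is served. States with a common server are compatible. If $b$ serves $v$ and $u\in\mathcal L(v)$, then $b\cdot u$ serves $v\cdot u$.

The first two statements give $\theta(F)\le\mu(F)$. The third expresses the zipper constraints.

### B. Minimization in a fixed world

**Definition 4 (world and width).** A *world* is a nonempty, prefix-closed, regular language $L$. Its *residuals* are the languages $u^{-1}L=\{u':uu'\in L\}$ for $u\in L$. They are the states of its minimal partial automaton. The largest number of residuals that are pairwise incomparable under inclusion is $\operatorname{width}(L)$.

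> **Problem: Filter Minimization in world $L$, FM$(L)$**
>
> *Input:* A filter $F$ whose language is $L$.
>
> *Output:* A filter with fewest states that simulates $F$.

The *threshold* $\rho(L)$ is the infimum of the ratios achieved by polynomial-time approximation algorithms for FM$(L)$. The *zipper gap* $\zeta(L)$ is the supremum of $\mu(F)/\theta(F)$ over filters with language $L$.

## III. Reduction Without Zippers

Two kinds of merger never cause trouble downstream. A state can be replaced by one that dominates it. States with the same output and disjoint outgoing letters can be identified.

**Definition 5 (crossing index).** Two residuals *cross* if they are incomparable and share a nonempty word. The *crossing index* $\chi(L)$ is the least number of classes in a partition of the residuals such that no class contains a crossing pair.

A chain has no crossing pair, so Dilworth's theorem gives $\chi(L)\le\operatorname{width}(L)$.

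**Theorem 6.** For each world $L$, a polynomial-time algorithm takes a filter $F$ with language $L$ and returns a simulating filter with at most $\chi(L)\,\theta(F)$ states.

*Proof.* Reduce $F$ and keep only the states that no other state dominates. Redirect each edge to a kept state that dominates its target, and replace the initial state likewise. By induction on $u\in L$, the state now reached by $u$ dominates $v_0\cdot u$ in $F$. The result therefore simulates $F$. Call this step *pruning*.

Fix a partition as in Definition 5. For each class and each output $o$, consider the kept states with output $o$ whose extension languages lie in that class. Order them by inclusion of these languages, ordering states with equal languages linearly.

Distinct states in a chain are incompatible, since otherwise one would dominate the other. So a chain has at most $\theta_o$ elements, where $\theta_o$ is the clique cover number of the states with output $o$. Grouping states by height gives at most $\theta_o$ antichains.

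The languages in an antichain are incomparable and do not cross, so its states have disjoint outgoing letters. Identifying them preserves determinism and simulation. At most $\chi(L)\sum_o\theta_o=\chi(L)\theta(F)$ states remain. ∎

Pruning alone leaves at most $\operatorname{width}(L)\,\theta(F)$ states, because the kept states in a clique have pairwise incomparable languages.

## IV. Hardness: A Gap Problem on Trees

A merger forces further mergers along a path, and different mergers can share the later parts of their paths. We therefore begin with a problem about sharing paths in a tree.

### A. Tests

A *label cover* instance is a biregular bipartite graph $(U,W,E)$ with a surjection $\pi_e:[q]\to[q']$ for each edge. A labeling $\ell$ *satisfies* $e=(u,w)$ if $\pi_e(\ell(u))=\ell(w)$.

**Lemma 7 ([13], [14]; regular form in [15]).** For every $\delta>0$ there are constants $q,q'$ and a polynomial-time reduction from SAT to label cover with these properties. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a $\delta$ fraction of them.

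Put $N=|U|$ and $X=U\times[q]$. To draw a *test*, choose $w\in W$ uniformly, then two independent uniform edges $e_1=(u_1,w)$ and $e_2=(u_2,w)$, and then a uniform function $\varphi:[q']\to\{1,2\}$. The test is
$$T=\{(u_i,a): i\in\{1,2\},\ \varphi(\pi_{e_i}(a))=i\}\subseteq X.$$
It is nonempty and has at most $2q$ points. Each point of $X$ belongs to it with probability at most $1/N$.

**Lemma 8.** Let $I\subseteq X$, $r=|I|/N$ and $p=\Pr[T\cap I\neq\varnothing]$. Then $r\ge p$. If $0<\eta<1$ and no labeling satisfies more than a fraction $\delta=\eta^3/128$ of the edges, then also
$$r\ge p+p^2/4-\eta .$$

*Proof.* The first inequality is the union bound. For the second we may assume $r\le2$. Let $I_u=\{a:(u,a)\in I\}$, and call $u$ *light* if $|I_u|\le\Lambda=8/\eta$. Each $u_i$ is uniform on $U$, so it fails to be light with probability at most $2/\Lambda$.

Say that a *collision* occurs if $\pi_{e_1}(I_{u_1})$ meets $\pi_{e_2}(I_{u_2})$. Label each $u$ by a random element of $I_u$. Label each $w$ by choosing a random incident edge $(u,w)$ and projecting a fresh random element of $I_u$. Use arbitrary labels where a list is empty. The expected fraction of satisfied edges is at least $\Lambda^{-2}$ times the probability of a collision with $u_1,u_2$ both light. Hence
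$$\Pr[\text{collision}]\le\Lambda^2\delta+4/\Lambda=\eta .$$

Fix edges $e_1,e_2$ without a collision. The events that $T$ meets $I$ through $i=1$ and through $i=2$ depend on values of $\varphi$ at disjoint sets, so they are independent. Their probabilities are at most $\sigma(u_1)$ and $\sigma(u_2)$, where $\sigma(u)=\min(1,|I_u|/2)$. Given $w$, the vertices $u_1,u_2$ are independent and identically distributed. Jensen's inequality thus gives
$$p\le 1-\mathbb E\big[(1-\sigma(u_1))(1-\sigma(u_2))\big]+\eta\le 1-(1-r/2)^2+\eta .$$
So $r\ge p+r^2/4-\eta\ge p+p^2/4-\eta$. ∎

### B. Composing tests

Consider the tree whose nodes are the words over $X$ of length at most $H$. A *subtree* is a prefix-closed set $R$ of nodes. Write $R_h$ for its nodes of depth $h$, and put
$$\operatorname{cost}(R)=\frac1H\sum_{h=1}^H\frac{|R_h|}{N^h}.$$

**Lemma 9 (tree gap).** For every $\gamma\in(0,1)$ there are constants $H,\kappa$ and a polynomial-time reduction from SAT that produces such a tree and a list of *groups*. Each group is a nonempty set of at most $\kappa$ leaves, and:

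1. if the formula is satisfiable, some subtree of cost $1$ meets every group;
2. otherwise, every subtree $R$ meets at most a fraction $\gamma(1+\operatorname{cost}(R))$ of the groups.

*Proof.* Take $\eta=\gamma^4/32$ and an integer $H>64/\gamma^4+2$. Apply Lemma 7 with $\delta=\eta^3/128$.

Give every internal node an independent test. A leaf $\xi_1\cdots\xi_H$ belongs to the random group if each $\xi_{h+1}$ lies in the test of $\xi_1\cdots\xi_h$. The group has between $1$ and $\kappa=(2q)^H$ leaves. Generating it from the root consults at most $\kappa$ tests. Enumerating all outcomes of $\kappa$ draws gives a list of polynomial length, with repetitions, whose uniform distribution is that of the random group.

If $\ell$ satisfies every edge, then every test meets $X^\star=\{(u,\ell(u)):u\in U\}$, through $i=\varphi(\ell(w))$. The words over $X^\star$ form a subtree of cost $1$ that meets every group.

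Now let the formula be unsatisfiable. Claim 2 is trivial if $\operatorname{cost}(R)>1/\gamma$. So suppose that $\operatorname{cost}(R)\le1/\gamma$ and that $R$ meets more than a $\gamma$ fraction of the groups.

Call a node $\nu$ *successful* if some path from $\nu$ to a node of $R_H$ passes the tests along it. Let $p(\nu)$ be the probability of this event, which is zero outside $R$. An internal node succeeds exactly when its test meets $\{\xi:\nu\xi\text{ succeeds}\}$, and this random set is independent of that test. Lemma 8 and Jensen's inequality give
$$\frac1N\sum_{\xi\in X}p(\nu\xi)\ \ge\ p(\nu)+\max\{0,\ p(\nu)^2/4-\eta\}.$$
Put $r_h=|R_h|/N^h$ and $P_h=N^{-h}\sum_{\nu\in R_h}p(\nu)$, so that $P_h\le r_h$ and $P_0>\gamma$. Summing over $R_h$ and applying Cauchy–Schwarz yields
$$P_{h+1}\ge P_h,\qquad P_{h+1}\ge P_h+\frac{P_h^2}{4r_h}-\eta r_h .$$

At least $H/2$ of the depths $1,\dots,H$ have $r_h\le2/\gamma$. Each of these, other than the last, raises $P_h$ by at least $\gamma^3/8-2\eta/\gamma=\gamma^3/16$. At the last such depth,
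$$2/\gamma\ge r_h\ge P_h\ge(H/2-1)\gamma^3/16,$$
contrary to the choice of $H$. ∎

### C. Turning groups into cosets

In the filter, the choices open to a group will form a coset in a vector space. Enlarging a group to a coset introduces extra choices. We arrange that these are no more useful than the original ones.

Let $\mathbb F$ be the smallest field of characteristic two with at least as many elements as the tree has nodes. Assign distinct elements $\omega_\nu\in\mathbb F$ to the nodes, and put
$$\beta(\nu)=(1,\omega_\nu,\dots,\omega_\nu^{2\kappa-1})\in\Gamma:=\mathbb F^{2\kappa}.$$
The size of $\Gamma$ is polynomial. Any $2\kappa$ of these Vandermonde vectors are linearly independent, so distinct sets of at most $\kappa$ nodes have distinct sums.

For a node $\nu$ with nonempty prefixes $\nu_1,\dots,\nu_h=\nu$, let $t(\nu)=(\beta(\nu_1),\dots,\beta(\nu_h))\in\Gamma^h$. Write $z|_k$ for the first $k$ components of $z\in\Gamma^h$. On tuples of such vectors, truncation acts entry by entry.

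Let $O_h$ consist of the sums $\sum_{\nu\in J}t(\nu)$, where $J$ is a set of depth-$h$ nodes of odd size at most $\kappa$. The last component of the sum determines $J$, which we call its *support*. For a group $g$, the sums over even subsets of $g$ form a subgroup $D_g$ of $\Gamma^H$. The sums over odd subsets form a coset $\Omega_g\subseteq O_H$ of $D_g$.

**Lemma 10 (decoding).** One can choose a node $\operatorname{dec}(z)$ in the support of each $z\in O_h$ so that the following holds. For $h\ge2$, the vector $z|_{h-1}$ lies in $O_{h-1}$, and $\operatorname{dec}(z|_{h-1})$ is the parent of $\operatorname{dec}(z)$. In particular, $\operatorname{dec}(z)\in g$ whenever $z\in\Omega_g$.

*Proof.* Choose arbitrarily at depth $1$. Let $z\in O_h$ have support $J$, with $h\ge2$. Then $z|_{h-1}$ is the sum over the nodes that have an odd number of children in $J$. There is an odd number of these, and at most $\kappa$. By induction $\operatorname{dec}(z|_{h-1})$ is one of them, so it has a child in $J$. Let $\operatorname{dec}(z)$ be such a child. ∎

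## V. Hardness: From Trees to Filters

**Definition 11 (abundance and loop width).** A residual $K$ is *abundant* if there are words $u_1,u_2,u_3$, with $u_2,u_3$ nonempty and beginning with different letters, such that $(u_1u_2^ku_3)^{-1}L=K$ for every $k\ge0$.

The *loop width* $\lambda(L)$ is the largest $d\ge2$ for which there are pairwise incomparable abundant residuals $K_1,\dots,K_d$ and a nonempty word $s$ with $s^{-1}K_j=K_j$ for all $j$. If there is no such $d$, then $\lambda(L)=1$.

Throughout this section, fix any such $K_1,\dots,K_d$ and $s$. For $i\ne j$, let $w_{ij}$ be a shortest word in $K_j\setminus K_i$. By minimality it does not begin with $s$. Every prefix of $s^\infty=sss\cdots$ lies in every $K_i$, so $w_{ij}$ is not a prefix of $s$ either.

Fix $\varepsilon>0$ with $1/\varepsilon$ an integer. Apply Lemma 9 with $\gamma$ small enough that
$$d\gamma(1+d/\varepsilon)\le\varepsilon. \tag{1}$$
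Let $m$ be the length of the list of groups, whose repeated entries are treated as distinct. Put $n_h=|\Gamma|^{h(d-1)}$.

### A. The construction

The idea is to let states carry vectors $x=(x_1,\dots,x_d)$, where the words of $K_j$ reveal every entry except $x_j$. No single residual learns the sum $\Sigma x$. Merging states that belong to two different residuals commits to a sum, and hence to a path in the tree.

*Chains.* A *chain* is a sequence of *cells*. Each chain has a vector and a *name*, and is of one of two kinds.

- For $1\le h\le H$ and $x\in(\Gamma^h)^d$, there is a *trunk* chain $(h,x)$. Its name is $h$.
- For each group $g$ and each $x\in(\Gamma^H)^d$ with $\Sigma x\in\Omega_g$, there is a *branch* chain $(g,x)$. Its name is $(g,\,x_1+D_g,\dots,x_d+D_g)$.

Chain $(g,x)$ is followed by $(H,x)$. For $h\ge2$, chain $(h,x)$ is followed by $(h-1,x|_{h-1})$.

A cell is *silent*, or gives the *public signal*, or gives *signal $i$* for one $i\in[d]$. A chain consists of a silent *body* followed by a *signature*. Encode the names as distinct bit strings of a common polynomial length, all beginning with $1$. The signature first spells the name, using the public signal for $1$ and silence for $0$. Then, for $i=1,\dots,d$, it spells $x_i$ in fixed-length binary, using signal $i$ for $1$ and silence for $0$.

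Let $Z$ be a multiple of $mHN^Hn_H/\varepsilon$, to be chosen below, and put $S=|s|Z$. The number of cells in a body is
$$\frac{Z}{m\,n_H}\ \text{ for a branch},\qquad \frac{\varepsilon Z}{HN^hn_h}\ \text{ for a trunk named }h .$$

*A complete machine $A$.* Each cell is a state, with output $1$ if it gives the public signal and $0$ otherwise. A path spelling $s$ joins it to the next cell. The $k$-th interior state of this path has output $k+1$. If $s$ is a power of a single letter, the interior states have output $0$ instead.

At a cell giving signal $i$, extend this path to the prefix tree of $\{s\}\cup\{w_{ij}:j\ne i\}$. The states reached by the words $w_{ij}$ have output $1$, and the other new states have output $0$. The last cell of each chain $(1,x)$ is followed by a sink with output $0$.

For every $j$ and every branch chain, choose an *access word* whose residual is $K_j$, so that no access word is a prefix of another. Add the prefix tree of these words, with output $0$ at internal nodes, and identify each leaf with the first cell of its chain. The root is the initial state. All unspecified transitions lead to the sink.

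Abundance supplies such access words of polynomial length. A word $u_1u_2^ku_3$ follows the ray $u_1u_2^\infty$ for exactly $|u_1u_2^k|$ letters. Fix one triple $u_1,u_2,u_3$ for each $j$. Choose the exponents so that all departure depths are distinct and exceed the constant depth by which distinct rays have separated. Any two of the resulting words then differ at some position.

*The filter $F$.* Take the product of $A$ with the partial automaton of $L$, keep the outputs of $A$, and reduce. The result $F$ has language $L$, and we identify its states with their behaviors.

The *body states* of $A$ are the body cells and the interior states of the paths that leave them. The number of other states of $A$ is polynomial and independent of $Z$. Choose $Z$, still polynomial, so that this number times the number of residuals is at most $\varepsilon S$. The whole construction takes polynomial time.

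### B. The states of the filter

Take a chain with name $\alpha$ and vector $x$. Let $u$ be the prefix of $s^\infty$ of length $k$, and suppose that $u$ leads from the chain's first cell to one of its body states. Restrict the behavior of that state to $u^{-1}K_j$, and denote the result by
$$[\alpha,k,j,x_{-j}],\qquad\text{where }x_{-j}=(x_i)_{i\ne j}.$$
These are exactly the states of $F$ that arise from body states of $A$. We call them *trunk states* or *branch states* of *index* $j$. The next lemma justifies the notation.

**Lemma 12.**

1. The restricted behavior depends only on $\alpha$, $k$, $j$ and $x_{-j}$.
2. If $[\alpha,k,j,y]$ and $[\alpha',k',j',y']$ are compatible, then $\alpha=\alpha'$ and $k=k'$. If also $j=j'$, then $y=y'$.
3. Distinct quadruples denote distinct states.

*Proof.* (1) Changing $x_j$ while keeping the name only exchanges silence with signal $j$, in this chain and its successors. Measured from the first cell, the outputs change only on words $s^aw_{ji}$. No such word lies in $K_j$.

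(2) If $s$ is not a power of one letter, the outputs on the empty word show that $k\equiv k'\pmod{|s|}$. So in either case the two states continue along their chains by the same infinite word, whose prefixes are extensions of both. Along this word, the first output $1$ marks the start of the signature, and the cells from there on spell the name. Thus the names agree, as do the distances to the signature. The name determines the body's length, so $k=k'$.

If $j=j'$ and $i\ne j$, move to a cell that carries a bit of the $i$-th entry and then read $w_{ij}$. This is a common extension, and its output is that bit. Hence $y=y'$.

(3) By (2), it remains to separate different indices at the same offset. Their domains differ, since reading to the next cell takes them to the distinct residuals $K_j$ and $K_{j'}$. ∎

**Lemma 13 (size).** There are exactly $S$ branch states of each index. The number $n$ of states of $F$ satisfies $dS\le n\le(1+2\varepsilon)dS$. Moreover $\theta(F)\ge S$, and a cover by at most $(1+2d\varepsilon)S$ cliques can be found in polynomial time.

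*Proof.* Fix $j$, a group $g$, and $y\in(\Gamma^H)^{d-1}$. The values $x_j$ with $x_j+\Sigma y\in\Omega_g$ form one coset of $D_g$, so $g$ and $y$ determine the name. Branch states of index $j$ therefore correspond to triples $(g,y,k)$. There are $m\cdot n_H\cdot S/(mn_H)=S$ of these, and they are pairwise incompatible by Lemma 12.

For each index and depth there are at most $\varepsilon S/H$ trunk states, giving at most $d\varepsilon S$ in all. At most $\varepsilon S$ further states exist, by the choice of $Z$. This bounds $n$.

Pick any $z_g\in\Omega_g$ for each group $g$. For every offset $k$ and every $x$ with $\Sigma x=z_g$, the $d$ states $[\alpha,k,j,x_{-j}]$ of chain $(g,x)$ are restrictions of one behavior, so they form a clique. These $S$ cliques cover the branch states. Cover the remaining states by singletons. ∎

### C. The cost of the zippers

**Lemma 14 (satisfiable case).** If the formula is satisfiable, then $\mu(F)\le(1+2\varepsilon)S$.

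*Proof.* Take a subtree $R$ of cost $1$ meeting every group, and choose a leaf $\nu_g\in g\cap R$ for each $g$. In $A$, redirect the access word for index $j$ and chain $(g,x)$ to the chain $(g,x')$ with
$$x'_{-j}=x_{-j},\qquad \Sigma x'=t(\nu_g).$$
The two chains have the same name. By Lemma 12(1), no output on $L$ changes, so the new machine simulates $F$.

Only $n_H$ branch chains per group remain reachable, and they have $S$ body states in total. A reachable trunk chain $(h,x)$ has $\Sigma x=t(\nu)$ for some $\nu\in R_h$. The reachable trunk chains therefore have at most
$$\sum_h|R_h|\,n_h\cdot\frac{\varepsilon S}{HN^hn_h}=\varepsilon S$$
body states. There are at most $\varepsilon S$ other states. ∎

**Lemma 15 (unsatisfiable case).** If the formula is unsatisfiable, then $\mu(F)\ge(1-\varepsilon)dS$.

*Proof.* Let $B$ simulate $F$. We may assume that it has at most $dS$ states. Fix indices $j\ne j'$.

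For $y\in(\Gamma^h)^{d-1}$, let $Q(h,y)$ be the set of $z\in O_h$ with the following property: some state of $B$ serves both $[h,0,j,y]$ and a state $[h,0,j',y']$ with $y'_j+\Sigma y=z$. The entry $y'_j$ exists because $j\neq j'$.

*These sets are small on average.* Let $z\in Q(h,y)$, with witness $y'$. By Property 3, for every offset $k$ in the body, some state of $B$ serves both $[h,k,j,y]$ and $[h,k,j',y']$. By Lemma 12(2), that state determines $h,k,y,y'$, and hence $z$. Counting states of $B$ gives
$$\sum_{h=1}^H\frac{\varepsilon S}{HN^hn_h}\sum_{y\in(\Gamma^h)^{d-1}}|Q(h,y)|\le dS. \tag{2}$$

*They define subtrees.* For $y\in(\Gamma^H)^{d-1}$, let $R(y)$ consist of the root and all nodes $\operatorname{dec}(z)$ with $z\in Q(h,y|_h)$ for some $h$. Let $z\in Q(h,y|_h)$ with $h\ge2$. Advancing the common server to the start of the next chain shows that $z|_{h-1}\in Q(h-1,y|_{h-1})$. By Lemma 10, $R(y)$ is a subtree.

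If $y$ is uniform, then $y|_h$ is uniform on a set of size $n_h$. So (2) gives
$$\mathbb E_y[\operatorname{cost}(R(y))]\le d/\varepsilon. \tag{3}$$

*A merger makes the subtree meet a group.* Suppose that a branch state $[\alpha,k,j,y]$ of group $g$ shares a server with a branch state of index $j'$. By Lemma 12(2), the latter is $[\alpha,k,j',y']$ for some $y'$. The entry $y'_j$ lies in the $j$-th coset recorded in $\alpha$, so $z=y'_j+\Sigma y$ lies in $\Omega_g$. Advancing the server to the start of the trunk gives $z\in Q(H,y)$. Thus $\operatorname{dec}(z)\in g\cap R(y)$.

By Lemma 9 and (3), $R(y)$ meets $g$ for at most a fraction $\gamma(1+d/\varepsilon)$ of the pairs $(g,y)$. Hence at most that fraction of the branch states of index $j$ share a server with one of index $j'$.

Sum over $j'$ and apply (1). Distinct branch states of the same index never share a server. So at least $(1-\varepsilon)dS$ branch states share no server with any other branch state, and each needs its own state of $B$. ∎

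**Theorem 16.** Let $L$ be a world with $d\ge2$ pairwise incomparable abundant residuals, each fixed by the same nonempty word $s$. For every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish, among reduced $n$-state filters $F$ with language $L$, between
$$\mu(F)\le(1+\varepsilon)\,n/d\qquad\text{and}\qquad\mu(F)\ge(1-\varepsilon)\,n .$$
This holds with at most $|s|+1$ outputs, and with two outputs if $s$ is a power of one letter. It remains true if the input includes a clique cover whose size is at most both $(1+\varepsilon)n/d$ and $(1+\varepsilon)\theta(F)$.

*Proof.* Run the construction with its parameter $\varepsilon$ replaced by a reciprocal integer at most $\varepsilon/(2d)$, and combine Lemmas 13, 14 and 15. ∎

**Corollary 17.** Every world satisfies $\lambda(L)\le\zeta(L)\le\chi(L)$. If P $\neq$ NP, then also $\lambda(L)\le\rho(L)\le\chi(L)$.

*Proof.* Theorem 6 gives both upper bounds. The lower bounds are trivial if $\lambda(L)=1$, so let $d=\lambda(L)\ge2$. An approximation ratio below $d(1-\varepsilon)/(1+\varepsilon)$ would distinguish the two cases of Theorem 16. Unconditionally, the filter built from an unsatisfiable formula has $\mu/\theta\ge d(1-\varepsilon)/(1+\varepsilon)$. Let $\varepsilon$ tend to $0$. ∎

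## VI. Special Cases: Worlds With Exact Thresholds

### A. Properties that make the bounds meet

Call a world *strongly connected* if its automaton is. In such a world, all residuals are abundant as soon as one of them has two outgoing letters. Indeed, let $u_1$ lead to that residual, let $u_2$ return to it starting with one letter, and let $u_3$ reach the desired residual starting with the other.

Call a letter $e$ *idle* if $e^{-1}K=K$ for every residual $K$. A clock tick is an example.

**Theorem 18.** Suppose that a world $L$ satisfies one of the following conditions:

1. it is strongly connected, and some nonempty word permutes its residuals;
2. it has an idle letter and is closed under taking suffixes;
3. it has two idle letters.

Then $\zeta(L)=\operatorname{width}(L)$. If P $\ne$ NP, then $\rho(L)=\operatorname{width}(L)$, and pruning attains this ratio. Two outputs suffice for the lower bounds in cases 2 and 3, and in case 1 when the word is a single letter.

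*Proof.* By Corollary 17, it suffices to show $\lambda(L)=\operatorname{width}(L)$ when the width is at least $2$.

In case 1, some power $s$ of the word fixes every residual. If no residual had two outgoing letters, each would be the set of prefixes of $s^\infty$, and the width would be $1$. So all residuals are abundant.

In the other cases, take $s=e$ for an idle letter $e$. A residual $K\ne L$ is reached by a nonempty word $u$ that does not contain $e$. The words $e^ku$ show that $K$ is abundant. In case 2, $L$ contains every residual, so it belongs to no antichain of size at least $2$. In case 3, the words $e^ke'$, with $e'$ the second idle letter, show that $L$ is abundant too. ∎

Case 2 covers a robot that can wait and whose starting state is entirely unknown. The proof also shows that *every* world with an idle letter has $\lambda(L)\ge\operatorname{width}(L)-1$.

### B. Earlier tractable cases

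The three earlier classes examined in [1] all have languages of crossing index $1$. A no-missing-edge filter has a single residual. The residuals of a unitary filter form a chain. In a once-appearing-observation filter, distinct residuals share no letter. Theorem 6 is therefore exact for any filter with one of these languages.

Globally language comparable filters are the first level of a hierarchy. At level $d$, allow at most $d$ mutually compatible states with pairwise incomparable extension languages. Pruning is a $d$-approximation at this level. For $d\ge2$, no smaller constant ratio is possible unless P $=$ NP. To see this, apply Theorem 18 to a corridor of $d$ cells, as described below, with an idle letter added.

### C. Three robot worlds

In each of the following settings, the starting state is known and $L$ is the set of feasible observation sequences.

**Corollary 19.** Assume P $\ne$ NP.

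1. *Rooms.* A robot in a finite, edge-connected set of $k$ grid cells observes its own quarter turns and forward steps. A step is feasible only if it stays in the room. If the room has no nontrivial rotational symmetry, then $\rho(L)=4k$.
2. *Corridors.* A robot confined to a line of $k\ge3$ cells observes its left and right steps. Then $\rho(L)=k-1$.
3. *Beams.* An agent moves among at least three regions. Each beam separates two regions and reports its own identity when crossed, but not the direction. If the region graph is connected and bipartite, then $\rho(L)=2$.

*Proof.* All three worlds are strongly connected and have a residual with two outgoing letters.

(1) A quarter turn permutes the poses. Suppose that the residual of one pose is contained in that of another. The rigid motion carrying the first pose to the second then maps the room into itself, and hence onto itself. It must be the identity. So the width is $4k$, and Theorem 18 applies.

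(2) The longest feasible leftward and rightward runs show that the $k$ residuals are pairwise incomparable. The word "right, left" fixes $k-1$ of them, so $\lambda(L)\ge k-1$. The two end cells share no letter, so $\chi(L)\le k-1$.

(3) Regions on the same side of the bipartition share no letter, so $\chi(L)\le2$. Choose distinct regions $1,2,3$, with beam $a$ between $1$ and $2$ and beam $b$ between $2$ and $3$. The word $ab$ is feasible from $1$ but not from $2$, while $b$ is feasible from $2$ but not from $1$. The word $aa$ fixes both residuals, so $\lambda(L)\ge2$. ∎

## VII. Conclusion

In every world, the worst-case gap between a minimum clique cover and a minimum filter lies between the loop width and the crossing index. Unless P $=$ NP, so does the best polynomial-time approximation ratio. The two bounds coincide in strongly connected worlds where the robot can wait or turn in place, and in several familiar worlds where it cannot. In these worlds an algorithm that makes only mergers with no downstream cost has the best possible worst-case guarantee.

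Worlds whose loop width is smaller than their crossing index are not settled here. The simplest examples include direction-blind beams whose region graph is an odd cycle, where the threshold lies between $2$ and $3$.
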